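\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\bA}{\mathbb A}
\newcommand{\bT}{\mathbb T}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{property}[thm]{Property}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the off-diagonal singular value decay\\
in cyclic reduction with quasiseparable blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bini, Massei and Robol proved that the off-diagonal blocks of the inverse
matrix functions generated by cyclic reduction have exponentially decaying
singular values. They assume that the initial function $I-A(z)$ is boundedly
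invertible in an annulus around the unit circle, and that $A(z)$ has
nonnegative quasiseparable coefficients and spectral radius less than $1$ on
the circle. We give a short proof of their theorem, with the same constants,
by comparing an average over $2^h$ points of the circle with an average over
fewer points. The comparison also doubles the exponent of the decay. Their
special bound for tridiagonal blocks is proved for every singular value
except the first, for which we show that it is false as printed.
\end{abstract}

\section{Introduction}

Cyclic reduction (CR) is a classical method for block tridiagonal linear
systems and for the matrix equation $X=A_{-1}+A_0X+A_1X^2$ of Quasi
Birth-Death (QBD) processes \cite{SMC,CR}. Starting from the $m\times m$
blocks $A_i^{(0)}=A_i$, it sets $R^{(h)}=(I-A_0^{(h)})^{-1}$ and computes
\begin{equation}\label{eq:cr}
\begin{split}
A_{\pm1}^{(h+1)}&=A_{\pm1}^{(h)}R^{(h)}A_{\pm1}^{(h)},\\
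A_0^{(h+1)}&=A_0^{(h)}+A_1^{(h)}R^{(h)}A_{-1}^{(h)}
             +A_{-1}^{(h)}R^{(h)}A_1^{(h)}.
\end{split}
\end{equation}

In many models the blocks $A_i$ are tridiagonal or, more generally,
\emph{$k$-quasiseparable}: every submatrix lying strictly above or strictly
below the diagonal has rank at most $k$. These ranks may grow exponentially
along the iteration. Bini, Massei and Robol \cite{BMR} observed that the
numerical ranks stay small, and built a fast version of CR on this fact.
Their main theorem \cite[Theorem 4.1]{BMR} explains the observation for
nonnegative blocks. It bounds the off-diagonal singular values of
$(I-z^{-1}A_{-1}^{(h)}-A_0^{(h)}-zA_1^{(h)})^{-1}$, uniformly in $h$, in
terms of an annulus $t^{-1}<|z|<t$ on which this inverse is bounded for $h=0$.

The proof in \cite{BMR} factors an off-diagonal block through a Schur
complement and multiplies the Fourier series of the factors. It then
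rearranges the result as a series of low-rank matrices, estimates each term,
and applies a lemma on the singular values of such series. The same authors
gave a second analysis in \cite{BMR2}, by means of Krylov matrices,
displacement rank and Zolotarev problems. It requires further assumptions,
such as diagonalizability, but can be much sharper when $t$ is close to $1$.
We do not reprove those later bounds.

Our aim is a simpler proof of the theorem in \cite{BMR}. The block to be
estimated is the average, over $2^h$ equispaced points of the unit circle, of
an analytic function whose values have rank at most $r=3k$, or $r=1$ in the
tridiagonal case. Take instead the average over $n<2^h$ equispaced points. It
has rank at most $rn$, and the two averages differ only in Laurent
coefficients of index $|j|\ge n$. Hence the singular value of index $rn+1$ is
$O(t^{-n})$.

This is the whole argument for the decay, and it gives twice the exponent of
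\cite{BMR}. The rest of the proof checks the invertibility statements and
recovers the exact constants of \cite{BMR}. One correction is unavoidable:
the tridiagonal bound of \cite{BMR} fails for the largest singular value
(Remark~\ref{rem:false}). We prove it for all the others.

The ingredients are known. The averaging formula for CR is the starting point
of \cite{BMR} as well. The comparison of averages is the usual aliasing
analysis of the trapezoidal rule \cite{TW}. Quadrature was used to obtain
rank structured approximations of matrix functions by Gavrilyuk, Hackbusch
and Khoromskij \cite{GHK}; see also the introduction of \cite{MR}. Our
contribution is to notice that this device proves the decay theorem for CR.

Section~\ref{sec:cr} recalls the functional form of CR.
Section~\ref{sec:lemma} contains the only lemma that we need.
Section~\ref{sec:decay} states and proves the theorem, and
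Section~\ref{sec:conclusions} draws the conclusions.

\section{Functional properties of cyclic reduction}\label{sec:cr}

Let $\bT$ be the unit circle and, for a given $t>1$, let
$\bA=\{z\in\mathbb C: t^{-1}<|z|<t\}$. For a matrix function
$G(z)=\sum_{j\in\mathbb Z}G_jz^j$ analytic on $\bA$ and an integer $n\ge1$,
write $I_n(G)(z)=\sum_{q\in\mathbb Z}G_{nq}z^q$. The mean of $\omega^j$ over
the $n$-th roots of unity $\omega$ is $1$ if $n$ divides $j$, and $0$
otherwise. Therefore
\begin{equation}\label{eq:avg}
I_n(G)(\zeta^n)=\sum_{n\mid j}G_j\zeta^j
=\frac1n\sum_{\omega^n=1}G(\omega\zeta),\qquad \zeta\in\bT .
\end{equation}

Set
\[
A(z)=z^{-1}A_{-1}+A_0+zA_1,\qquad \varphi(z)=I-A(z),\qquad
\psi(z)=\varphi(z)^{-1},
\]
and define $\psi^{(h)}$ in the same way from the blocks in \eqref{eq:cr}. If
$\varphi$ is invertible on $\bA$ and CR does not break down, then
$\psi^{(h)}=I_N(\psi)$ with $N=2^h$ \cite{SMC,CR}. This identity only
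motivates the theorem, which is stated directly in terms of $I_N$, as in
\cite{BMR}.

\section{Singular values of averages}\label{sec:lemma}

We write $\norm{X}$ for the Euclidean operator norm, $\rho(X)$ for the
spectral radius, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular
values, continued by zeros. Moduli of matrices and inequalities between
matrices are entrywise. We use the following standard facts without further
mention.

\begin{property}
If $\rank Y\le p$, then $\sigma_{p+1}(X)\le\norm{X-Y}$. If $|X|\le Y$, or if
$X$ is a submatrix of $Y$, then $\norm X\le\norm Y$.
\end{property}

\begin{lem}\label{lem}
Let $G(z)=\sum_{j\in\mathbb Z}G_jz^j$ be analytic on $\bA$, with $G_j\ge0$
for all $j$ and $\norm{G(x)}\le\gamma$ for $t^{-1}<x<t$. Then
\begin{equation}\label{eq:tail}
\Bigl\|\sum_{|j|\ge n}G_j\Bigr\|\le2\gamma t^{-n},\qquad n\ge1 .
\end{equation}
If moreover $\rank G(z)\le r$ on $\bT$, then
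\begin{equation}\label{eq:key}
\sigma_{rn+1}\bigl(I_N(G)(z)\bigr)\le2\gamma t^{-n},
\qquad n,N\ge1,\quad z\in\bT .
\end{equation}
\end{lem}

\begin{proof}
For $1<x<t$ we have $0\le x^n\sum_{|j|\ge n}G_j\le G(x)+G(x^{-1})$. Taking
norms and letting $x\to t$ gives \eqref{eq:tail}.

Choose $\zeta$ with $\zeta^N=z$, and let $T_n$ be the matrix in
\eqref{eq:avg}. Then $T_N=I_N(G)(z)$, and $\rank T_n\le rn$ for every $n$. In
particular the left-hand side of \eqref{eq:key} vanishes if $n\ge N$. If
$n<N$, the term $G_0$ cancels in $T_N-T_n$, so that
$|T_N-T_n|\le\sum_{|j|\ge n}G_j$. Hence
$\sigma_{rn+1}(T_N)\le\norm{T_N-T_n}\le2\gamma t^{-n}$.
\end{proof}

\section{Exponential decay of the singular values}\label{sec:decay}

Fix any partitioning with square diagonal blocks,
\[
\varphi(z)=\begin{bmatrix}I-E(z)&-B(z)\\-C(z)&I-D(z)\end{bmatrix},\qquad
\psi(z)=\begin{bmatrix}\tilde E(z)&\tilde B(z)\\
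\tilde C(z)&\tilde D(z)\end{bmatrix}.
\]
The following statement is \cite[Theorem 4.1]{BMR}, with the bound
\eqref{eq:new} added and the case $s=1$ of \eqref{eq:trid} corrected.

\begin{thm}\label{thm}
Assume that
\begin{enumerate}[(i)]
\item $A_{-1},A_0,A_1$ are nonnegative and $\rho(A(z))<1$ on $\bT$;
\item each $A_i$ is $k$-quasiseparable, $k\ge1$, and $\norm{A_i}\le L$;
\item $\varphi(z)$ is invertible and $\norm{\psi(z)}\le\delta$ on $\bA$.
\end{enumerate}
Then $\rho(A(z))<1$, and $I-E(z)$ and $I-D(z)$ are invertible, for every
$z\in\bA$. Moreover, let $h\ge0$, $N=2^h$, $z\in\bT$, and write
\[
\sigma_s=\sigma_s\bigl(I_N(\tilde C)(z)\bigr),\qquad
M=\frac{4L\delta^2}{(1-t^{-N})(1-t^{-1})}.
\]
With $r=3k$ we have
\begin{align}
\sigma_{rn+1}&\le2\delta\,t^{-n}, && n\ge1,\label{eq:new}\\
\sigma_s&\le3M\,t^{-\frac{s-3k}{6k}}, && s\ge1.\label{eq:gen}
\end{align}
If the $A_i$ are tridiagonal, then \eqref{eq:new} holds with $r=1$, and
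\begin{equation}\label{eq:trid}
\sigma_1\le M,\qquad \sigma_s\le M\,t^{-s/2}\quad\text{for } s\ge2 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Invertibility.} Expand each term of $\sum_{p\ge0}A(z)^p$ in powers of
$z$. All the coefficients are nonnegative, and their total sum is finite
since $\rho(A(1))<1$. So on $\bT$ we may collect equal powers, and we obtain
the Laurent series of $\psi$, which thus has nonnegative coefficients. By
(iii) this series converges on $\bA$. Rearranging its nonnegative terms back
gives
\begin{equation}\label{eq:neumann}
\sum_{p\ge0}A(x)^p=\psi(x),\qquad t^{-1}<x<t .
\end{equation}
In particular $\psi(1)\ge I$, so $\delta\ge1$. For $z\in\bA$, each of
$|A(z)^p|$, $|E(z)^p|$, $|D(z)^p|$ is bounded by $A(|z|)^p$ or by the
corresponding diagonal block of it, and $A(|z|)^p\to0$ by
\eqref{eq:neumann}. Hence $A(z)$, $E(z)$ and $D(z)$ have spectral radius less
than $1$.

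\smallskip
\emph{Decay.} The $(2,1)$ block of $\varphi\psi=I$ reads
\begin{equation}\label{eq:fact}
\tilde C=(I-D)^{-1}C\tilde E .
\end{equation}
Thus $\rank\tilde C(z)\le\rank C(z)\le r$, where $r=3k$ in general and $r=1$
for tridiagonal blocks. Lemma~\ref{lem} with $G=\tilde C$ and $\gamma=\delta$
gives \eqref{eq:new}.

\smallskip
\emph{The constant in \eqref{eq:gen}.} Since $\psi=I+A\psi=I+A+A^2\psi$, the
matrices $\tilde C$ and $\tilde C-C$ are blocks of $A\psi$ and $A^2\psi$. On
$\bT$ their norms are at most $3L\delta$ and $9L^2\delta$, and by
\eqref{eq:avg} these bounds are preserved by $I_N$. As $I_N(C)$ is either $C$
or its constant term, it has rank at most $r$. Hence
\[
\sigma_1\le3L\delta\le M,\qquad \sigma_{r+1}\le9L^2\delta .
\]
For $n\ge1$, \eqref{eq:new} now gives
$\sigma_{rn+1}^2\le\sigma_{r+1}\sigma_{rn+1}\le18L^2\delta^2t^{-n}$. So
$\sigma_{rn+1}\le3Mt^{-n/2}$ for all $n\ge0$. Taking $r=3k$ and
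$n=\lfloor(s-1)/r\rfloor\ge(s-r)/r$ proves \eqref{eq:gen}.

\smallskip
\emph{The constant in \eqref{eq:trid}.} Let the blocks be tridiagonal. On
$\bA$ we have
$\norm{\tilde C}\le\norm{A\psi}\le L\delta(t+1+t^{-1})\le
L\delta t/(1-t^{-1})$. With this value of $\gamma$, and with $r=1$ and
$n=s-1$, Lemma~\ref{lem} gives $\sigma_s\le Mt^{2-s}$. This implies
\eqref{eq:trid} for $s\ge4$.

Only $s=2,3$ remain. We may assume $N\ge s$, since otherwise $\sigma_s=0$ by
\eqref{eq:avg}. All entries of $C(z)$ vanish except the upper right one,
$c(z)=c_{-1}z^{-1}+c_0+c_1z$, where $0\le c_i\le L$. So \eqref{eq:fact}
becomes $\tilde C=c\,uv^T$, where $u(z)$ is the first column of
$(I-D(z))^{-1}=\sum_pD(z)^p$ and $v(z)^T$ is the last row of $\tilde E(z)$.
Both have nonnegative coefficients. Both satisfy \eqref{eq:tail} with
$\gamma=\delta$, because $\sum_pD(x)^p\le\tilde D(x)$ by \eqref{eq:neumann};
this comparison is also used in \cite{BMR}. Separating the constant terms,
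write $u=u_0+\hat u$ and $v=v_0+\hat v$. Then $\hat u(1)$ and $\hat v(1)$
have norm at most $2\delta t^{-1}$, and
\[
\tilde C=u_0\,(cv)^T+c\,\hat uv^T
        =u_0\,(cv)^T+(c\hat u)\,v_0^T+c\,\hat u\hat v^T .
\]
A term with the constant factor $u_0$ or $v_0^T$ still has rank at most $1$
after applying $I_N$. Moreover, if $G$ has nonnegative coefficients, then
$|I_N(cG)(z)|\le\lceil3/N\rceil\,L\,G(1)$, since at most $\lceil3/N\rceil$ of
the integers $j-1,j,j+1$ are multiples of $N$. Taking $G=\hat uv^T$ for $s=2$
and $G=\hat u\hat v^T$ for $s=3$, we obtain
\[
\sigma_2\le2L\norm{\hat u(1)}\,\norm{v(1)}\le4L\delta^2t^{-1},\qquad
\sigma_3\le L\norm{\hat u(1)}\,\norm{\hat v(1)}\le4L\delta^2t^{-2}.
\]
Since $4L\delta^2\le M$, the proof is complete.
\end{proof}

\begin{rem}\label{rem:false}
In \cite{BMR} the bound $\sigma_s\le Mt^{-s/2}$ is stated with no restriction
on $s$. It is false for $s=1$. Take $m=2$, $A_{\pm1}=0$ and
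$A_0=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$. Then
$\psi=I+A_0$, and the hypotheses hold with $L=1$, $\delta=2$ and every $t>1$.
Here $\sigma_1=1$, whereas $Mt^{-1/2}\to0$ as $t\to\infty$. The slip is a
minor one: for terms of rank one, \cite[Lemma 3.4]{BMR} has the exponent
$(s-1)/2$, which \cite[Remark 3.5]{BMR} records as $s/2$. The bound
$\sigma_s\le Mt^{-(s-1)/2}$ follows from \eqref{eq:trid} for all $s\ge1$.
\end{rem}

\begin{rem}\label{rem:signs}
The decay does not depend on nonnegativity. For complex blocks satisfying only
(ii) and (iii), we still have
\[
\sigma_{rn+1}\le\frac{2\delta}{1-t^{-1}}\,t^{-n},\qquad n\ge1 .
\]
Indeed, for $G=\tilde C$ Cauchy's estimate gives
$\norm{G_j}\le\delta t^{-|j|}$, so in the proof of Lemma~\ref{lem} we have
$\norm{T_N-T_n}\le\delta\sum_{|j|\ge n}t^{-|j|}$. The inequality
$\rank\tilde C\le\rank C$ remains true by the nullity theorem \cite{FM}.
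Explicitly, if $Cy=0$, then $\psi\varphi=I$ gives $\tilde E(I-E)y=y$ and
$\tilde C(I-E)y=0$, so $I-E$ maps $\ker C$ injectively into $\ker\tilde C$.
\end{rem}

\section{Conclusions}\label{sec:conclusions}

For quasiseparable blocks, and a function $\varphi$ with bounded inverse on
an annulus around $\bT$, the decay of the off-diagonal singular values of
$\psi^{(h)}$ is a direct consequence of the geometric convergence of the
trapezoidal rule. When $n=2^\ell$, the low-rank approximation $T_n$ is simply
a value of the corresponding block at the earlier step $\ell$ of CR.

Like the theorem of \cite{BMR}, the argument gives no decay when the annulus
collapses to the unit circle, as happens for null recurrent QBD processes.
For thin annuli, the rational approximation bounds of \cite{BMR2} remain the
appropriate tool.

\end{document}
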